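# The Cost of a Fine Price Grid: Thompson Sampling with Monotonic Demand

Claude

*Autonomous unpublished manuscript*

We determine what Thompson sampling (TS) pays for testing more prices when its prior is an arbitrary distribution over downward-sloping demand curves. With $A$ prices and $T$ consumers, its worst-case Bayesian regret is, up to universal constants,
$$\min\Big\{T,\ \sqrt{AT},\ T^{2/3}\log^{1/3}\big(e+A^3/T\big)\Big\}.$$
Monotonicity thus replaces the usual square-root dependence on the number of arms by the cube root of a logarithm. The logarithm is necessary for TS, although other policies avoid it. It arises because TS keeps pricing just above drops in demand. On a continuum of prices we find the resulting long-run loss exactly, for every prior. TS forfeits half of the revenue from consumers who are indifferent at the optimal price, unless that price had positive prior probability of being optimal. In particular, TS with a correctly specified Dirichlet process prior has linear regret. If demand is also $\Lambda$-Lipschitz, the worst-case regret on the continuum is of order $\min\{T,T^{2/3}\log^{1/3}\Lambda\}$.

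*Key words*: Multi-armed Bandits, Thompson Sampling, Monotonicity, Pricing

## 1. Introduction

We study how the number of test prices affects Thompson sampling once the algorithm knows that demand slopes downward. The question comes from Weaver, Kumar and Jain (2025), henceforth WKJ. They identify two *informational externalities* between prices, continuity and monotonicity, and build both into a Gaussian process bandit. In their main simulations, moving from 5 to 100 prices costs the algorithm very little in learning, and they advise firms to use many prices.

Suppose a manager follows this advice to its end. A posterior draw is a whole demand curve, so she can optimize it over a thousand prices, or dispense with the grid. Is anything lost by doing so? If not, which of the two externalities protects her? The regret bound in WKJ does not separate them. Its leading term is governed by the kernel, and it involves an assumption on the posterior and a remainder that is assessed by simulation. The general bound for TS, of order $\sqrt{AT}$, ignores monotonicity and is vacuous once there are more prices than consumers.

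We isolate the role of monotonicity by allowing every prior on monotonic demand curves, and we obtain three results.

First, we find the worst-case regret of TS up to universal constants, jointly in the number of prices, the horizon and the scale of profits (Theorem 1). Monotonicity alone makes refinement cheap. With as many as $T^{100}$ prices, regret is $O(T^{2/3}\log^{1/3}T)$. Refinement is nevertheless not free, and beyond roughly $T^{1/3}$ prices TS falls behind the best policy by a growing factor.

Second, we give a formula for the long-run loss per consumer when there is no grid (Theorem 2). It identifies exactly the priors under which TS has sublinear regret. The Dirichlet process, a standard nonparametric prior for an unknown distribution, is not among them.

Third, we show that the two externalities are complements (Theorem 3). Lipschitz continuity removes the failure on the continuum, and monotonicity reduces the dependence on the Lipschitz constant from polynomial to logarithmic.

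## 2. Literature Review

**Demand Learning.** Kleinberg and Leighton (2003) established the $T^{2/3}$ rate for posted pricing, up to logarithms, using a coarse grid for the upper bound and nearly equal-revenue demand curves for the lower bound. We borrow both devices, and our benchmark in Proposition 1 is essentially theirs. Cesa-Bianchi et al. (2019) study demand with finitely many jumps at unknown locations, and Bubeck et al. (2017) obtain bounds that scale with the best price. These papers design their own algorithms. Misra et al. (2019) and WKJ add economic structure to standard bandit rules. A recent preprint (arXiv:2612.07452) reports strong simulated performance for TS with a posterior over segment-based demand curves.

**Multi-armed Bandits.** For arbitrary priors on $A$ arms, TS has Bayesian regret $O(\sqrt{AT})$ (Bubeck and Liu 2013, Lattimore and Szepesvári 2019). We know of no better published bound for arbitrary monotonic priors. Analyses for large action sets rely on parametric structure (Dong and Van Roy 2018), Lipschitz or smoother rewards (Grant and Leslie 2020, Gouverneur et al. 2025), or convexity (Bakhtiari et al. 2025). A profit curve need have none of these. TS is known to fail with infinitely many unrelated arms (Russo et al. 2017) and in high dimension (Bakhtiari et al. 2025). The failure studied here occurs in one dimension, even when posted prices converge to the optimum.

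Our upper bounds use the information-theoretic method of Russo and Van Roy (2016), together with its extensions to general potentials (Lattimore and Szepesvári 2019), scale-sensitive bounds (Bubeck and Sellke 2019) and rates other than $\sqrt T$ (Lattimore and György 2021). The idea that a shape constraint spreads a discrepancy at one point over an interval appears, for convex functions, in Bubeck et al. (2015). Our additions are the inequality for monotonic demand (Lemma EC.2), a lower bound specific to TS, and the limit formula.

## 3. Pricing Problem and Simple Example

### 3.1. Pricing Problem

A monopolist with zero marginal cost faces a sequence of consumers. Each buys one unit if her willingness to pay (WTP) is at least the posted price. A *demand curve* is therefore a nonincreasing, left-continuous function $D:[0,1]\to[0,1]$. The curve is drawn once from a prior known to the firm. The price set $P$ is either a finite set $0<p_1<\dots<p_A\le1$ or the whole interval $[0,1]$.

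### 3.2. Simple Example

Let all consumers share one valuation $v$, uniform on $[0,1]$, and let $P=[0,1]$. The posterior is uniform between the highest accepted price and the lowest rejected price, and TS posts a uniform draw from this interval. Prices converge to $v$ exponentially fast. Yet every posted price exceeds $v$ with probability one half, so TS loses half of its customers forever. On a grid, the search ends after about $\log A$ rounds. Our results describe what becomes of these two observations when demand is noisy and the prior is arbitrary.

## 4. Model Preliminaries

### 4.1. Policy

Let $p^*$ be the largest maximizer of $pD(p)$ on $P$, which exists by upper semicontinuity, and let $\pi^*=p^*D(p^*)$. Any other fixed measurable tie-breaking rule would serve equally well.

In round $t$ the firm posts a price $x_t\in P$ and observes $y_t\sim\mathrm{Bernoulli}(D(x_t))$. The history is $H_t=(x_s,y_s)_{s\le t}$. TS draws a curve from the posterior and posts its optimal price. Hence, given $H_{t-1}$, the price $x_t$ is independent of $D$ and has the same law as $p^*$.

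This is exact posterior sampling. The GP-TS-M algorithm of WKJ uses a Gaussian approximation to the likelihood and refits hyperparameters, and we do not analyze those steps.

### 4.2. Performance Metrics

The loss in round $t$ and the Bayesian regret are
$$r_t=\mathbb E[\pi^*-x_tD(x_t)],\qquad BR_T=\sum_{t=1}^T r_t .$$
A prior has *scale* $\rho\in(0,1]$ if $\pi^*\le\rho$ almost surely. Every prior has scale 1, and priors with low optimal prices have small scale because $\pi^*\le p^*$. We write $V=\rho T$, so that $BR_T\le V$ for every policy. Logarithms are natural.

## 5. Informational Externalities

All proofs are in the Electronic Companion.

### 5.1. Monotonicity on a Finite Price Set

Define
$$\Phi(A,V)=\min\Big\{V,\ \sqrt{AV},\ V^{2/3}\log^{1/3}\big(e+A^3/V\big)\Big\}.$$

**Theorem 1.** *Let $A\ge2$, $T\ge1$ and $\rho\in(0,1]$.*

*(i) For every set of $A$ prices and every prior of scale $\rho$, TS satisfies $BR_T\le114\,\Phi(A,V)$.*

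*(ii) On the grid $\{1/A,2/A,\dots,1\}$ there is a prior of scale $\rho$, with an almost surely unique optimal price, for which TS satisfies $BR_T\ge\Phi(A,V)/1300$.*

The next result shows that the logarithm is a property of TS and not of the pricing problem. Let $\Phi_0(A,V)=\min\{V,\sqrt{AV},V^{2/3}\}$.

**Proposition 1.** *(i) Every price set $P$ has a finite subset, depending only on $P$, $\rho$ and $T$, on which TS has regret at most $5V^{2/3}$ against the best price in $P$, for every prior of scale $\rho$.*

*(ii) On the uniform grid with $A\ge2$ prices, there is a prior of scale $\rho$ under which every policy has $BR_T\ge\Phi_0(A,V)/384$.*

### 5.2. Monotonicity on a Continuum

Now let $P=[0,1]$. The revenue from consumers who are exactly indifferent at the optimal price is
$$M=p^*\big(D(p^*)-D(p^*+)\big),$$
where $D(p+)$ is the right limit and $D(1+)=D(1)$. Let $\mathcal K=\{p:\mathbb P(p^*=p)>0\}$ be the countable set of prices that are optimal with positive prior probability.

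**Theorem 2.** *For every prior, TS on $P=[0,1]$ satisfies*
$$\lim_{t\to\infty}r_t=\tfrac12\,\mathbb E\big[M\,\mathbf 1\{p^*\notin\mathcal K\}\big].$$

Thus TS has sublinear regret if and only if, almost surely, $M=0$ or $p^*\in\mathcal K$. Since $M\le\pi^*$, TS always earns at least half of the optimal expected profit in the long run. The example in Section 3.2 attains this fraction.

**Corollary 1.** *Suppose the WTP distribution is drawn from a Dirichlet process with concentration $\alpha>0$ and uniform base measure on $[0,1]$. Then TS on $P=[0,1]$ satisfies*
$$\lim_{T\to\infty}\frac{BR_T}{T}\ge\frac1{32(\alpha+2)}.$$

### 5.3. Monotonicity Together with Continuity

Let $\mathrm{Lip}(D)$ denote the Lipschitz constant of $D$.

**Theorem 3.** *Let $\Lambda\ge32$. For every price set and every prior with $\mathbb E[\mathrm{Lip}(D)]\le\Lambda$, TS satisfies*
$$BR_T\le99\min\{T,\ T^{2/3}\log^{1/3}\Lambda\}.$$
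*On $P=[0,1]$, for every $T$ and $\Lambda$, some such prior attains this bound up to a universal constant.*

For comparison, the minimax regret for $\Lambda$-Lipschitz rewards with no further structure is of order $\Lambda^{1/3}T^{2/3}$ at long horizons (see Bubeck et al. 2011). The upper bound applies to any Gaussian process with $C^1$ paths conditioned on being a demand curve, provided that event has positive probability. The kernel enters only through $\log\Lambda$.

## 6. Analysis and Implications

### 6.1. Mechanism

The upper bounds rest on the following observation. TS loses money on account of a price $p$ when demand at $p$, conditional on $p$ being optimal, exceeds its unconditional mean. By monotonicity, that excess is also visible at lower prices with similar mean demand. Either TS posts those prices often and learns quickly, or they carry little posterior mass. A covering argument shows that prices of the second kind contribute little in total.

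The lower bound uses a staircase with $k$ equally profitable steps, each with its edge hidden among about $A/k$ grid prices. Overshooting an edge costs about $\rho/k$, however small the overshoot. Locating all the edges takes about $k\log(A/k)$ nats of information, and each consumer supplies about $\rho/k^2$. Taking $k^3\log(A/k)\approx V$ keeps TS overshooting for the entire horizon.

### 6.2. Choosing the Price Set

**Table 1. Order of Worst-Case Bayesian Regret for $V\ge1$**

| Number of prices | TS | Best policy |
|---|---|---|
| $A\le V^{1/3}$ | $\sqrt{AV}$ | $\sqrt{AV}$ |
| $V^{1/3}\le A\le e^V$ | $V^{2/3}\log^{1/3}(e+A^3/V)$ | $V^{2/3}$ |
| $A\ge e^V$ | $V$ | $V^{2/3}$ |

Table 1 supports the advice of WKJ over a very wide range, with no smoothness assumption. The advice does not extend to removing the grid when demand may jump.

Theorem 2 also distinguishes two kinds of jumps. Jumps confined to a known countable set, such as the left-digit thresholds examined by WKJ, cause no lasting loss under a prior that allows for them. A segment of consumers with a common but unknown valuation can cause a permanent loss, even under the correct prior.

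## 7. Conclusion and Future Research

Monotonicity lets Thompson sampling use very fine price sets at a cost that grows only as the cube root of a logarithm. That remaining cost comes from overshooting drops in demand, and on a continuum it equals half of the revenue from marginal buyers at an unanticipated optimal price.

Our guarantees are Bayesian, assume a correct prior, and have unoptimized constants. We leave open the corresponding rates for posterior UCB rules, such as GP-UCB-M, and for several products priced jointly.

# Electronic Companion

## EC.1 Upper Bounds on a Finite Price Set

Fix a round $t$ and condition on $H_{t-1}$. Let
$$q_a=\mathbb P(p^*=p_a),\qquad \mu_a(b)=\mathbb E[D(p_b)\mid p^*=p_a],\qquad \mu(b)=\sum_aq_a\mu_a(b).$$
Indices with $q_a=0$ are never posted and keep probability zero, so we omit them. The functions $\mu_a$ and $\mu$ are nonincreasing, and $p_a\mu_a(a)\le\rho$. Define
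$$\delta_a=\Big(\sqrt{\mu_a(a)}-\sqrt{\mu(a)}\Big)_+,\qquad G_a=\sum_bq_b\Big(\sqrt{\mu_a(b)}-\sqrt{\mu(b)}\Big)_+^2 .$$
Note that $G_a\ge q_a\delta_a^2$. The conditional loss in this round is
$$r=\sum_aq_ap_a\big(\mu_a(a)-\mu(a)\big)\le2\sum_aq_a\sqrt{\rho p_a}\,\delta_a,\tag{EC.1}$$
because $\mu_a(a)-\mu(a)\le2\sqrt{\mu_a(a)}\,\delta_a$. Let $q_a'$ be the updated value of $q_a$ after the round.

**Lemma EC.1.** *Let $h$ be continuous and concave on $[0,1]$ and $C^2$ on $(0,1]$. Suppose $w(x)=-x^2h''(x)$ is nondecreasing. Then $h(q_a)-\mathbb E\,h(q_a')\ge w(q_a)G_a$.*

*Proof.* Write $q=q_a$. Since $\mathbb Eq_a'=q$, the left side equals $\mathbb E\,B(q_a')$, where
$$B(z)=h(q)+h'(q)(z-q)-h(z)\ge0.$$
With probability $q_b\mu(b)$, price $p_b$ is posted and sells. In that case $q_a'=q\ell$ with $\ell=\mu_a(b)/\mu(b)$. If $\ell\ge1$, then
$$B(q\ell)=\int_1^\ell(\ell-z)\frac{w(qz)}{z^2}\,dz\ge w(q)(\ell-1-\log\ell)\ge w(q)(\sqrt\ell-1)^2,$$
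using $\log\ell\le2(\sqrt\ell-1)$. Multiply by $q_b\mu(b)$ and sum over such $b$. If $\mu(b)=0$, then $\mu_a(b)=0$ and $b$ contributes nothing to $G_a$. □

**Lemma EC.2.** *For $0<\varepsilon\le1$ and $w(x)=\varepsilon x/(x+\varepsilon)$,*
$$r\le66\rho\varepsilon+16\varepsilon^{-2}\sum_aw(q_a)G_a .$$

*Proof.* Put $u_a=\delta_a\sqrt{p_a/\rho}\in[0,1]$, so that (EC.1) reads $r\le2\rho\sum_aq_au_a$. Define the window
$$W_a=\Big\{b\le a:\ \sqrt{\mu(b)}\le\sqrt{\mu(a)}+\delta_a/2\Big\},$$
and write $q(W_a)$ for its total probability. For $b\in W_a$, monotonicity of $\mu_a$ gives $\sqrt{\mu_a(b)}-\sqrt{\mu(b)}\ge\delta_a/2$. Therefore
$$G_a\ge q(W_a)\,\frac{\rho u_a^2}{4p_a}.\tag{EC.2}$$
We also have $w(x)\ge\frac12\min\{x,\varepsilon\}$. Assign each index to the first of the following cases that applies.

*Case 1: $u_a\le\varepsilon$.* These indices contribute at most $\rho\varepsilon$ to $\rho\sum_aq_au_a$.

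*Case 2: $q_a\ge\varepsilon$.* Here $G_a\ge q_a\delta_a^2\ge\rho q_au_a^2\ge\varepsilon\rho q_au_a$. Hence $\rho q_au_a\le2\varepsilon^{-2}w(q_a)G_a$.

*Case 3: $q(W_a)\ge\varepsilon^2p_a/u_a$.* By (EC.2), $\rho u_a\le4\varepsilon^{-2}G_a$. Since $q_a\le2w(q_a)$, we get $\rho q_au_a\le8\varepsilon^{-2}w(q_a)G_a$.

*Case 4: all remaining indices.* Sort these into classes according to $p_a\in(s/2,s]$ and $u_a\in(u,2u]$, where $s\in\{1,\frac12,\frac14,\dots\}$ and $u\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $u<1$. Within a class,
$$\sqrt{\mu(a)}<\sqrt{\mu_a(a)}<\sqrt{2\rho/s}\qquad\text{and}\qquad\delta_a>u\sqrt{\rho/s}.$$
Cover $[0,\sqrt{2\rho/s})$ by $\lceil2\sqrt2/u\rceil\le4/u$ disjoint intervals of length $\frac u2\sqrt{\rho/s}$. Group the indices of the class by the interval containing $\sqrt{\mu(a)}$.

If $a$ is the largest index in a group, the whole group lies in $W_a$. The group therefore has probability at most $q(W_a)<\varepsilon^2s/u$. Consequently
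$$\sum_{a\in\text{class}}q_au_a\le\frac4u\cdot\frac{\varepsilon^2s}u\cdot2u=\frac{8\varepsilon^2s}{u}.$$
Since $\sum s=2$ and $\sum1/u\le2/\varepsilon$, Case 4 contributes at most $32\rho\varepsilon$.

Adding the four cases and multiplying by 2 proves the lemma. □

**Proof of Theorem 1(i).** We apply Lemma EC.1 with two potentials. The first is
$$h(x)=\varepsilon\log(1+x/\varepsilon)+x\log(1+\varepsilon/x),\qquad h(0)=0 .$$
It is nonnegative, $h'(x)=\log(1+\varepsilon/x)$, and $-x^2h''(x)=\varepsilon x/(x+\varepsilon)$. By $\log(1+z)\le z$ and Jensen's inequality, $\sum_ah(q_a)\le1+\log(1+\varepsilon A)$ for every probability vector $q$. Combining the two lemmas, taking expectations and telescoping over rounds gives
$$BR_T\le66\varepsilon V+16\varepsilon^{-2}\big(1+\log(1+\varepsilon A)\big).\tag{EC.3}$$

Let $z=A/V^{1/3}$ and $L=\log(e+z^3)\ge1$. If $L\ge V$, then $BR_T\le V\le V^{2/3}L^{1/3}$. Otherwise take $\varepsilon=(L/V)^{1/3}$. Then
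$$1+\log(1+\varepsilon A)\le1+\log(1+z)+\tfrac13\log L\le3L,$$
and (EC.3) yields $BR_T\le114\,V^{2/3}L^{1/3}$.

The second potential is a price-weighted version of the one in Lattimore and Szepesvári (2019). For index $a$ take $h_a(x)=4\sqrt{p_ax}$, for which $w(x)=\sqrt{p_ax}$. Let $S=\sum_ap_a$, so that $\sum_a\sqrt{p_aq_a}\le\sqrt S$. By Lemma EC.1, the expected one-round decrease $I$ of $\sum_ah_a(q_a)$ is at least $\sum_a\sqrt{p_aq_a}\,q_a\delta_a^2$. Cauchy–Schwarz in (EC.1) then gives $r\le2(\rho\sqrt S\,I)^{1/2}$. The expected decreases sum to at most $4\sqrt S$, so a second application of Cauchy–Schwarz gives
$$BR_T\le4\sqrt{SV}\le4\sqrt{AV}.\tag{EC.4}$$
Together with $BR_T\le V$, these bounds prove the claim. □

**Proof of Proposition 1(i).** The claim is trivial if $V\le1$. Otherwise let $\varepsilon=V^{-1/3}$. For $i=0,\dots,i_0$, keep the lowest price of $P$ in $[(1-\varepsilon)^{i+1},(1-\varepsilon)^i]$, if there is one. Take $i_0$ large enough that some price is kept and $(1-\varepsilon)^{i_0}\le\varepsilon\rho$.

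The kept prices sum to at most $1/\varepsilon$. Either $\pi^*\le\varepsilon\rho$, or some kept price lies in $[(1-\varepsilon)p^*,p^*]$ and earns at least $(1-\varepsilon)\pi^*$. In both cases the best kept price earns at least $\pi^*-\varepsilon\rho$. By (EC.4), regret is at most $\varepsilon V+4\sqrt{V/\varepsilon}=5V^{2/3}$. □

## EC.2 Lower Bounds on the Uniform Grid

Let $c=\rho/8$. Given grid prices $\frac12\le X_1<\dots<X_m=1$, the *staircase* with these edges is the demand curve equal to $c/X_j$ on step $j$. Step 1 is $[0,X_1]$, and step $j\ge2$ is $(X_{j-1},X_j]$. Profit equals $c$ at each edge and is lower elsewhere, and demand lies in $[c,2c]\subset(0,\frac14]$.

To *raise* a step by $\eta>0$ is to multiply demand on it by $1+\eta$. If $\eta$ is at most the smallest gap between edges, the curve remains nonincreasing. The edge of the raised step is then the unique optimal price, and $\pi^*\le\rho$. We use the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ for the Bernoulli divergence.

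**Proof of Proposition 1(ii).** This is the standard change-of-measure argument. Let
$$k=\min\{\lfloor A/2\rfloor+1,\ \lfloor V^{1/3}\rfloor+2\}\ge2.$$
Take $k$ equally spaced edges ending at 1, with gap $\lfloor A/(2k-2)\rfloor/A\ge1/(4k)$. Raise a uniformly random step by $\eta=\min\{1/(4k),\frac12\sqrt{k/V}\}$.

Let $N_j$ count the prices posted in step $j$. Write $\mathbb E_j$ for expectation when step $j$ is raised, and $\mathbb E_0$ when no step is raised. A price in step $j$ contributes divergence at most $4c\eta^2$ between these two models, and other prices contribute none. By Pinsker's inequality,
$$\mathbb E_jN_j\le\mathbb E_0N_j+T\sqrt{2c\eta^2\,\mathbb E_0N_j}.$$
The average of the right side over $j$ is at most $T/k+T\eta\sqrt{V/(4k)}\le3T/4$. Each price outside the raised step loses at least $\eta c$. Hence
$$BR_T\ge\frac{\eta V}{32}\ge\frac1{128}\min\{V/k,\sqrt{kV}\}\ge\frac{\Phi_0(A,V)}{384},$$
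where the last step uses $\min\{A/2,V^{1/3}\}\le k\le3\max\{1,V^{1/3}\}$. □

**Lemma EC.3.** *Let $k\ge1$ be an integer and $n=\lfloor A/(4k)\rfloor$. Suppose $n\ge16$ and $k^3\log n\ge8V$. Then there are priors of scale $\rho$, indexed by small $\eta>0$ and with unique optimal prices, under which TS satisfies $\lim_{\eta\to0}BR_T\ge V/(256k)$.*

*Proof.* Let $p_0=1-2kn/A\ge\frac12$. For $j=1,\dots,k$, draw $X_j$ independently and uniformly from the block
$$\big\{p_0+(2(j-1)n+i)/A:\ i=1,\dots,n\big\},$$
and set $X_{k+1}=1$. The blocks are separated from each other, and from the price 1, by at least $n/A\ge1/(8k)$. Form the staircase with these edges. Raise step $Z$ by $\eta$, where $Z$ is uniform on $\{1,\dots,k\}$ and independent of $X$.

TS draws $(\tilde X,\tilde Z)$ from the posterior of $(X,Z)$ and posts $\tilde X_{\tilde Z}$. This rule is also defined at $\eta=0$. There are finitely many parameters and histories, and all purchase probabilities lie in $(0,1)$, so the regret of the rule is continuous at $\eta=0$. We may therefore set $\eta=0$. The likelihood then does not involve $Z$, so in each round $\tilde Z$ is uniform and independent of $(X,H_{t-1},\tilde X)$.

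We first bound the information acquired about $X$. Let $\bar D(p)=c/\max\{p,p_0\}$. For $p$ in step $j$,
$$0\le X_j-\max\{p,p_0\}\le3n/A\le1/k.$$
Thus $0\le\bar D(p)-D(p)\le2\bar D(p)/k$, which gives $\mathrm{kl}(D(p),\bar D(p))\le2\rho/k^2$. Mutual information is at most the average divergence to any fixed reference law. By the chain rule and the independence of the $X_j$,
$$\sum_{j=1}^kI(X_j;H_{t-1})\le I(X;H_{t-1})\le2V/k^2\qquad(t\le T).$$
Fano's inequality now gives
$$\frac1k\sum_{j=1}^k\mathbb P(\tilde X_j=X_j)\le\frac{2V/k^3+\log2}{\log n}\le\frac12 .$$

Given $H_{t-1}$, the variables $X_j$ and $\tilde X_j$ are independent and identically distributed. Hence $\mathbb P(\tilde X_j>X_j)=\frac12\mathbb P(\tilde X_j\ne X_j)$. In every round, then, the posted price overshoots the edge in its block with probability at least $\frac14$. An overshoot in block $j$ loses
$$c\,(1-\tilde X_j/X_{j+1})\ge c/(8k)=\rho/(64k).$$
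Summing over rounds completes the proof. □

**Proof of Theorem 1(ii).** Let $z$ and $L$ be as in the proof of part (i). If $V<1$, then $\Phi=\Phi_0$. If $z<1600$, then $L<27$ and $\Phi\le3\Phi_0$. In both cases the prior of Proposition 1(ii) suffices.

Otherwise take $k=\lceil4(V/L)^{1/3}\rceil\le5V^{1/3}$. Then $n\ge A/(8k)\ge z/40\ge\sqrt z\ge40$. Since $L\le4\log z$, we have $\log n\ge L/8$, and so $k^3\log n\ge8V$. Lemma EC.3 applies. As $k\le5\max\{1,(V/L)^{1/3}\}$, the limit in that lemma is at least $\Phi/1280$. Any sufficiently small $\eta$ gives the claim. □

## EC.3 The Continuum of Prices

**Proof of Theorem 2.** Let $Z_j$ be the cell containing $p^*$ in the dyadic partition of $[0,1]$ into $2^j$ intervals, and let $\mathcal G_{t,j}=\sigma(H_{t-1},Z_j)$. As a device for the analysis, let $\hat p=\hat p_{t,j}$ be drawn from the conditional law of $p^*$ given $\mathcal G_{t,j}$, conditionally independently of $D$. This is the price TS would post if it were told the correct cell.

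*Step 1: Being told the cell is eventually worthless.* Fix $j$. For a cell $a$, let $q_a=\mathbb P(Z_j=a\mid H_{t-1})$ and $q_a'=\mathbb P(Z_j=a\mid H_t)$. When $q_a>0$, define
$$d_a=\mathbb E[x_ty_t\mid H_{t-1},\,x_t\in a,\,Z_j=a]-\mathbb E[x_ty_t\mid H_{t-1},\,x_t\in a],$$
and otherwise set $d_a=0$. Conditional independence of $x_t$ and $D$ gives
$$\mathbb E[\hat pD(\hat p)-x_tD(x_t)\mid H_{t-1}]=\sum_aq_ad_a$$
and
$$q_a^2d_a=\mathbb E\big[(\mathbf 1\{Z_j=a\}-q_a)\,x_ty_t\mathbf 1\{x_t\in a\}\mid H_{t-1}\big].$$
In the last expression we may replace $\mathbf 1\{Z_j=a\}$ by $q_a'$, because the other factors are $H_t$-measurable. Since $|d_a|\le1$, it follows that $\mathbb E(q_ad_a)^2\le\mathbb E|q_a'-q_a|$. This tends to zero as $t\to\infty$, because posterior probabilities form a bounded martingale. Hence, for fixed $j$,
$$r_t-\mathbb E[\pi^*-\hat pD(\hat p)]\to0.$$

*Step 2: Within a cell, only overshooting matters.* Let
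$$\omega_j=\mathbb E\sup_{p\in[0,1]:\,|p-p^*|\le2^{-j}}\big|\pi^*-pD(p)-M\mathbf 1\{p>p^*\}\big|.$$
Each curve is left-continuous and has right limits, so $\omega_j\to0$ by bounded convergence. For every $t$, the quantity $\mathbb E[\pi^*-\hat pD(\hat p)]$ is within $\omega_j$ of $\mathbb E[M\mathbf 1\{\hat p>p^*\}]$.

*Step 3: Symmetry.* The size of $M$ may be correlated with the position of $p^*$ in its cell, so we first approximate $M$. Let
$$g_j=\mathbb E[M\mid\mathcal G_{j,j}],\qquad g=\mathbb E[M\mid p^*,H_1,H_2,\dots],\qquad e_j=\mathbb E|g_j-g|.$$
The $\sigma$-fields $\mathcal G_{j,j}$ increase to $\sigma(p^*,H_1,H_2,\dots)$, so $e_j\to0$ by martingale convergence.

Let $t\ge j$. Given $(H_{t-1},p^*)$, the price $\hat p$ is independent of $M$. In $\mathbb E[M\mathbf 1\{\hat p>p^*\}]$ we may therefore replace $M$ by
$$\mathbb E[M\mid H_{t-1},p^*]=g_j+\mathbb E[g-g_j\mid H_{t-1},p^*].$$
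Thus $\mathbb E[M\mathbf 1\{\hat p>p^*\}]$ is within $e_j$ of $\mathbb E[g_j\mathbf 1\{\hat p>p^*\}]$. Given $\mathcal G_{t,j}$, the value $g_j$ is fixed, while $\hat p$ and $p^*$ are independent and identically distributed. Hence
$$\mathbb E[g_j\mathbf 1\{\hat p>p^*\}]=\tfrac12\,\mathbb E[g_j\mathbf 1\{\hat p\ne p^*\}].$$

*Step 4: Ties.* By Bayes' rule for finitely many binary observations, the conditional law of $p^*$ given $\mathcal G_{t,j}$ is absolutely continuous with respect to its prior law. It has no atoms outside $\mathcal K$, so $\mathbb P(\hat p=p^*\notin\mathcal K)=0$. On the other hand,
$$\mathbb P(\hat p\ne p^*,\ p^*\in\mathcal K)=\sum_{p\in\mathcal K}\mathbb E\,\mathrm{Var}\big(\mathbf 1\{p^*=p\}\mid\mathcal G_{t,j}\big)\le v_j,$$
where
$$v_j=\sum_{p\in\mathcal K}\mathbb E\,\mathrm{Var}\big(\mathbf 1\{p^*=p\}\mid Z_j\big).$$
Each term of $v_j$ tends to zero by martingale convergence and is at most $\mathbb P(p^*=p)$. Therefore $v_j\to0$. Since $0\le g_j\le1$, the quantity $\mathbb E[g_j\mathbf 1\{\hat p\ne p^*\}]$ is within $v_j+e_j$ of
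$$\mathbb E[g\mathbf 1\{p^*\notin\mathcal K\}]=\mathbb E[M\mathbf 1\{p^*\notin\mathcal K\}].$$

Combining the four steps,
$$\limsup_{t\to\infty}\Big|r_t-\tfrac12\mathbb E[M\mathbf 1\{p^*\notin\mathcal K\}]\Big|\le\omega_j+2e_j+v_j .$$
Letting $j\to\infty$ proves the theorem. □

**Proof of Corollary 1.** Let $\nu$ be the WTP distribution, and let $U$ be one valuation drawn from $\nu$. We use the following standard property of the Dirichlet process (Ferguson 1973, Sethuraman 1994). The pair $(U,\nu)$ has the same law as
$$\big(U,\ W\delta_U+(1-W)\nu'\big),$$
where $U$ is uniform, $\delta_U$ is the point mass at $U$, $W\sim\mathrm{Beta}(1,\alpha)$, $\nu'$ is a copy of $\nu$, and $U,W,\nu'$ are independent. Since $U\notin\mathcal K\cup\{1\}$ almost surely,
$$\mathbb E[M\mathbf 1\{p^*\notin\mathcal K\}]=\mathbb E[U\mathbf 1\{U=p^*\}].$$

Condition on $W$ and $\nu'$. Let $D'$, $p'$ and $\pi'$ be the demand curve, optimal price and optimal profit of $\nu'$, and put
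$$F(p)=p\big(W+(1-W)D'(p)\big).$$
Profit under $\nu$ equals $F(p)$ for $p\le U$, and is at most $(1-W)\pi'$ for $p>U$. The function $F$ is left-continuous and upper semicontinuous. It satisfies $F(0)=0$ and $F(b)-F(a)\le b-a$ for $a<b$. Also $F(p')\ge\pi'$, because $p'\ge\pi'$.

For $y\in((1-W)\pi',\pi']$, let $u(y)$ be the lowest price with $F\ge y$. Then $F(u(y))=y$. If $U=u(y)$, then $U$ is the unique optimal price under $\nu$.

Let $R$ be the range of the increasing function $u$. On $R$, the map $F$ is an increasing 1-Lipschitz bijection onto $((1-W)\pi',\pi']$, and $F(p)\le p$. Hence
$$\mathbb E[U\mathbf 1\{U=p^*\}\mid W,\nu']\ge\int_RF(p)\,dp\ge\int_{(1-W)\pi'}^{\pi'}y\,dy=\frac{\pi'^2}2\big(1-(1-W)^2\big).$$
Finally, $\mathbb E[1-(1-W)^2]=2/(\alpha+2)$, and $\mathbb E\pi'\ge\frac12\mathbb ED'(\frac12)=\frac14$. So $\mathbb E[U\mathbf 1\{U=p^*\}]\ge1/(16(\alpha+2))$, and Theorem 2 gives the result. □

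## EC.4 Lipschitz Demand

**Proof of Theorem 3.** *Upper bound.* Take $\rho=1$ and $0<\varepsilon\le1$. Divide $[0,1]$ into $N=\lceil(\Lambda+1)/\varepsilon\rceil$ equal cells with right endpoints $p_a=a/N$. Given $H_{t-1}$, redefine
$$q_a=\mathbb P(p^*\in\text{cell }a),\qquad\mu_a(b)=\mathbb E[D(x_t)\mid p^*\in\text{cell }a,\ x_t\in\text{cell }b].$$
Define $\mu$, $\delta_a$ and $G_a$ from these as before, and let $r$ be the first sum in (EC.1).

Because $x_t$ is conditionally independent of $D$, each $\mu_a$ is nonincreasing. Lemma EC.2 uses only this property and $p_a\mu_a(a)\le1$, so it still holds. Lemma EC.1 holds for the posterior that sees only $y_t$ and the cell of $x_t$. Seeing $x_t$ itself can only lower $\mathbb E\,h(q_a')$, by Jensen's inequality, so that lemma also holds for the actual posterior.

Conditionally on $H_{t-1}$, we have
$$\mathbb E\pi^*\le\sum_aq_ap_a\mu_a(a)+\frac{\mathbb E\,\mathrm{Lip}(D)}N,\qquad\mathbb E[x_tD(x_t)]\ge\sum_aq_ap_a\mu(a)-\frac1N .$$
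Thus $r_t\le\mathbb E\,r+\varepsilon$. Since $\varepsilon N\le\Lambda+2$, the telescoping argument for (EC.3) gives
$$BR_T\le67\varepsilon T+16\varepsilon^{-2}\big(1+\log(\Lambda+3)\big)\le67\varepsilon T+32\varepsilon^{-2}\log\Lambda .$$
Take $\varepsilon=(\log\Lambda/T)^{1/3}$ if this is at most 1, and otherwise use $BR_T\le T$.

*Lower bound.* Let $\rho=1$, $n=\lfloor\Lambda/2\rfloor\ge16$, $k=\lceil(8T/\log n)^{1/3}\rceil$ and $A=4kn$. Take the prior of Lemma EC.3, and interpolate each curve linearly between the points $0,1/A,\dots,1$.

The resulting curve is flat except on the ramps $[X_j,X_j+1/A]$ for $j\le k$. At $\eta=0$, the slope on ramp $j$ has magnitude
$$\frac{Ac\,(X_{j+1}-X_j)}{X_jX_{j+1}}\in[cn,\ 12cn].$$
As $c=\frac18$, we have $\mathrm{Lip}(D)\le2n\le\Lambda$ for small $\eta$.

Profit increases on the flat pieces. On each ramp its derivative is at most $2c-cn/2<0$ at $\eta=0$, and it stays negative for small $\eta$. The unique optimal price in $[0,1]$ is therefore still $X_Z$. TS posts only grid prices, where demand is unchanged, so Lemma EC.3 gives $\lim_{\eta\to0}BR_T\ge T/(256k)$. Since $\log n\ge\frac12\log\Lambda$, this is at least a universal constant times $\min\{T,T^{2/3}\log^{1/3}\Lambda\}$. □
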